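# Fast Regret Rates for Generalized Linear Bandits under Parameter Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Linear Bandits (GLBs) with variation budget $B_T$ are usually judged against the worst-case rate $B_T^{1/3}T^{2/3}$. Faury et al. (2021) reach this rate for orthogonal arm sets and obtain $B_T^{1/5}T^{4/5}$ otherwise. We show that $B_T^{1/3}T^{2/3}$ is only the slowest of a continuous family of rates. We give a single algorithm whose regret is, with high probability,
$$\tilde O\Big(\inf_{\rho>0}\Big\{W_T(\rho)+R_\mu d\sqrt{T(1+B_T/\rho)}\Big\}\Big).$$
Here $R_\mu$ measures the non-linearity of the link, and $W_T$ measures how nearly distant arms tie for the optimum. The rate is $B_T^{1/3}T^{2/3}$ on arbitrary arm sets, $B_T^{2/5}T^{3/5}$ on curved ones when the parameter stays away from zero, and approaches $\sqrt{B_TT}$ under margin conditions. The algorithm knows neither $W_T$ nor the link, which may change adversarially at every round. We prove matching lower bounds. The algorithm is not computationally efficient.

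## 1 Introduction

**Parametric bandits under drift.** In a GLB (Filippi et al., 2010), the mean reward of an arm is an increasing function of its inner product with an unknown parameter. The Linear Bandit (LB) is the case of the identity link. When the parameter travels a total distance $B_T$, the regret can be of order $d^{2/3}B_T^{1/3}T^{2/3}$ for every algorithm (Cheung et al., 2019). Faury et al. (2021, Theorem 1) prove the upper bounds
$$\tilde O\big(R_\mu d^{2/3}B_T^{1/3}T^{2/3}\big)\ \text{ for orthogonal arm sets},\qquad \tilde O\big(R_\mu d^{9/10}B_T^{1/5}T^{4/5}\big)\ \text{ in general}.$$
Later work has narrowed the distance to the worst-case lower bound.

**Beyond the worst case.** These guarantees charge a regret of order $\varepsilon$ for an error $\varepsilon$ on the parameter. Such an error matters only when it changes the decision. On a ball it costs about $\varepsilon^2$, and when the best arm is well separated it costs nothing. One may therefore hope for rates below $T^{2/3}$ under the same budget, with no smoothness assumption on the drift.

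**Scope and contributions.** We prove **(1)** an instance-dependent regret bound (Theorem 1) that yields every exponent of $T$ between $2/3$ and $1/2$, with no tuning to the instance. Even its worst case improves both bounds of Faury et al. It holds **(2)** under weaker assumptions: the environment is adaptive, and the link is unknown and time-varying. We show **(3)** that the new exponents of $B_T$ and $T$ are optimal. Between $T^{3/5}$ and $T^{2/3}$, so are those of $d$ and, for $d\gtrsim\log T$, of $R_\mu$ (Theorem 2).

## 2 Preliminaries

The game lasts $T\ge2$ rounds. At round $t$ the environment, knowing the past, picks a nonempty arm set $\mathcal X_t\subset\mathbb R^d$, a parameter $\theta_t$ and a link $\mu_t$. The agent sees only $\mathcal X_t$. It draws $x_t\in\mathcal X_t$ and receives a reward $r_t$ with conditional mean $f_t(x_t)$, where $f_t(x)=\mu_t(\langle x,\theta_t\rangle)$. The gaps and the regret are
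$$\Delta_t(x)=\sup_{y\in\mathcal X_t}f_t(y)-f_t(x),\qquad R_T=\sum_{t=1}^T\Delta_t(x_t).$$
Norms are Euclidean. The agent knows $T$ and the constants $S,L,B_T,k_\mu,R_\mu$ below.

**Assumption 1 (Boundedness).** We have $\|\theta_t\|\le S$, and $\|x\|\le L$ for $x\in\mathcal X_t$. The reward of every arm lies in $[0,1]$.

**Assumption 2 (Variation budget).** Almost surely $\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le B_T$, where $B_T>0$.

**Assumption 3 (Slopes).** For each $t$ there is $a_t\in[0,k_\mu]$ such that all difference quotients of $\mu_t$ on $[-LS,LS]$ lie in $[a_t/R_\mu,a_t]$.

After rescaling rewards, the setting of Faury et al. is the case of an oblivious path and one known link with $c_\mu\le\dot\mu\le k_\mu$ and $R_\mu=k_\mu/c_\mu$. Assumption 3 also lets the baseline, scale and shape of the rewards change without consuming any budget. The next assumption is used only where stated.

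**Assumption 4 (Orthogonal arm sets).** Every arm is a multiple of a vector from a fixed orthonormal basis.

Our bound depends on the instance through its **tie profile**
$$W_T(\rho)=\sum_{t=1}^T\omega_t(\rho),\qquad \omega_t(\rho)=\sup_{x,y\in\mathcal X_t}\big\{\rho\|x-y\|-\Delta_t(x)-\Delta_t(y)\big\}.\tag{1}$$
The function $\omega_t$ is nondecreasing and satisfies $0\le\omega_t(\rho)\le2L\rho$. It is large only when two distant arms are both nearly optimal.

The notation $\tilde O$ hides polylogarithmic factors in $T$, $d$, $R_\mu$, $1/\delta$ and $1+S/B_T$.

## 3 Related work: limitations and challenges

### 3.1 Non-stationary LBs and GLBs

The table lists the best guarantees we know of in the literature, with $k_\mu,L,S$ treated as constants and $B_T\ge1$.

| Reference | Setting | Regret |
|---|---|---|
| Wei and Luo (2021) | GLB, fixed arm set, $B_T$ unknown | $R_\mu dB_T^{1/3}T^{2/3}$ |
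| Wang et al. (2023) | GLB | $R_\mu^{3/4}d^{3/4}B_T^{1/4}T^{3/4}$ |
| Wang et al. (2023), Lee and Oh (2026) | self-concordant GLB | $R_\mu^{1/2}d^{3/4}B_T^{1/4}T^{3/4}$ |
| Hu et al. (2026) | LB, changing arm sets | $d^{5/6}B_T^{1/3}T^{2/3}$ |

Hu et al. also obtain a better power of $d$ for small, oblivious arm sets.

### 3.2 Toward faster rates: limitations

None of these bounds goes below $T^{2/3}$ on easier instances. For multi-armed bandits, instance-dependent guarantees were given by Krishnamurthy and Gopalan (2021) and Suk and Kpotufe (2022), but they do not handle large, changing arm sets. Curvature of the decision set has been exploited in stationary LBs (Rusmevichientong and Tsitsiklis, 2010) and under full information (Huang et al., 2017). For non-stationary bandit optimization of strongly convex losses, Liu et al. (2025) prove a path-length upper bound of order $T^{2/3}$, and the exponent $3/5$ appears in their lower bound.

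### 3.3 Faster rates for GLBs: challenges

A natural approach is to track greedy policies with Exp4.S (Luo et al., 2018). Its regret is polynomial in the number of arms. For LBs, unbiased linear estimators remove that dependence, but a non-linear link makes them biased. Regression on $\theta_t$ avoids this problem, yet it pays for all the drift, including drift that leaves the decision unchanged. Finally, the right forgetting rate depends on $W_T$, which is unknown.

We build on exploration by optimization (Lattimore and György, 2021; Xu and Zeevi, 2023), in the Hellinger form of Foster et al. (2022), and on fixed share (Herbster and Warmuth, 1998). Liu et al. (2025) also use exploration by optimization under non-stationarity. Our information bound borrows the rank argument of Russo and Van Roy (2016). It also borrows the idea of grouping arms by mean reward from work on ridge functions (Lattimore, 2021; Bakhtiari et al., 2025).

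The main new ingredient is to charge approximation errors to the *distance between the arms the agent hesitates over*. This distance is observable, so it can also be used to tune the forgetting rate.

## 4 Algorithm and regret bound

### 4.1 Algorithm

Set $\kappa=R_\mu$ in general, and $\kappa=1$ under Assumption 4. For $\delta\in(0,1)$ let
$$\ell=\log_2(2\kappa T),\quad D=6400\kappa^2d\ell,\quad \bar N=3+\frac{8\sqrt d\,ST}{B_T},\quad \iota=2\log\frac{2\bar NT}{\delta}.$$
The algorithm runs in epochs $j=0,\dots,j_{\max}$, where $j_{\max}=\lceil\log_4T\rceil$. Epoch $j$ uses
$$\epsilon_j=\frac{B_T}{4^j\sqrt d},\quad \rho_j=100k_\mu\epsilon_j\sqrt{d\ell},\quad \Gamma_j=4^jd\iota,\quad \gamma_j=\sqrt{\frac{DT}{\Gamma_j}},\quad \Phi_j=10\sqrt{DT\Gamma_j}.$$
We drop the index $j$ when discussing a single epoch.

The agent keeps a distribution $q_t$ on the grid
$$U=\epsilon\,\{-\lceil S/\epsilon\rceil,\dots,\lceil S/\epsilon\rceil\}^d,$$
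which has $N\le\bar N$ values per coordinate. Let $K(\cdot\mid\theta)$ be the law of the random rounding $\epsilon\lfloor\theta/\epsilon+\xi\rfloor$, with $\xi$ uniform on $[0,1)^d$. The coordinates of the rounding error are independent and centered, and each lies in an interval of length $\epsilon$.

**Step 1 (acting).** Choose a finite $1/(k_\mu ST)$-net $\mathcal A\subset\mathcal X_t$. A *model* is a triple $M=(f,\theta,a)$ with $f\in[0,1]^{\mathcal A}$, $\|\theta\|\le S$ and $a\in[0,k_\mu]$, such that for all $x,y\in\mathcal A$,
$$f(x)-f(y)=\alpha_{xy}\langle x-y,\theta\rangle\quad\text{for some }\alpha_{xy}\in[a/R_\mu,a].\tag{2}$$
The models form a compact set $\mathcal M$, which contains the true model $M_t=(f_t|_{\mathcal A},\theta_t,a_t)$.

A *plan* $(p,Q)$ has two parts: a distribution $p$ on $\mathcal A^2$, and a positive distribution $Q(\cdot\mid x,b)$ on $U$ for each $x\in\mathcal A$ and $b\in\{0,1\}$. Let $\bar p$ be the average of the two marginals of $p$. The *spread* of $p$ is
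$$s(p)=\sum_{x,y}p(x,y)\|x-y\|.$$
Writing $f^1=f$ and $f^0=1-f$, define
$$H(p,Q;M)=1-\sum_{x,b,u}\bar p(x)f^b(x)K(u\mid\theta)\sqrt{\frac{q_t(u)}{Q(u\mid x,b)}}.$$
The agent finds a plan $(p_t,Q_t)$ satisfying
$$\max f-\sum_x\bar p(x)f(x)\le\frac\rho2s(p)+\gamma H(p,Q;M)+\frac{8D}\gamma+\frac2T\quad\text{for all }M\in\mathcal M,\tag{P}$$
and plays $x_t\sim\bar p_t$.

**Step 2 (forgetting).** Draw $b_t\sim\mathrm{Bernoulli}(r_t)$. Set $q_t^+=Q_t(\cdot\mid x_t,b_t)$ and $q_{t+1}=q_t^+\Pi$. The Markov kernel $\Pi$ acts on the coordinates independently, redrawing each one uniformly with probability $1/T$.

> **Algorithm 1.** Start with $j=0$, $\Sigma=0$ and $q_1$ uniform. For $t=1,\dots,T$:
>
> 1. Solve (P), play $x_t\sim\bar p_t$ and observe $r_t$.
> 2. Compute $q_{t+1}$ as in Step 2, and add $s(p_t)$ to $\Sigma$.
> 3. If $\rho_j\Sigma>\Phi_j$ and $j<j_{\max}$, *close* the epoch: increase $j$ by one, set $\Sigma=0$, and let $q_{t+1}$ be uniform on the new grid.

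### 4.2 Regret bound

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $\rho>0$,*
$$R_T\le18\,W_T(\rho)+36\,\Phi_0\sqrt{1+\rho_0/\rho},$$
*where $\Phi_0=800\kappa d\sqrt{\ell\iota T}$ and $\rho_0=100k_\mu B_T\sqrt\ell$. In particular,*
$$R_T=\tilde O\Big(\inf_{\rho>0}\Big\{W_T(\rho)+\kappa d\sqrt{T\,(1+k_\mu B_T/\rho)}\Big\}\Big),$$
*with $\kappa=R_\mu$ in general and $\kappa=1$ under Assumption 4.*

**Corollary 1.** *On the same event, if $W_T(\rho)\le CT\rho^\beta$ for all $\rho>0$ and some $C>0$, $\beta\ge1$, then*
$$R_T=\tilde O\Big(\kappa d\sqrt T+C^{\frac1{2\beta+1}}\big(\kappa^2d^2k_\mu B_T\big)^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\Big).$$

The following cases are verified in Appendix B.3. Write $\mathsf B=\kappa^2d^2k_\mu B_T$ and let $x_t^\star$ be an optimal arm. For finite arm sets, let $g_t$ be the difference between the means of the two best arms. The table omits $\kappa d\sqrt T$ and the constants $L,\lambda,C_0$.

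| Instance | Regret |
|---|---|
| Arbitrary | $\mathsf B^{1/3}T^{2/3}$ |
| Growth: $\Delta_t(x)\ge\lambda\lVert x-x_t^\star\rVert^q$, with $q\ge2$ | $\mathsf B^{\frac q{3q-1}}T^{\frac{2q-1}{3q-1}}$ |
| Fixed link, balls or well-conditioned ellipsoids, $\lVert\theta_t\rVert$ bounded below ($q=2$) | $\mathsf B^{2/5}T^{3/5}$ |
| Margin: for every $z>0$, at most $C_0Tz^\alpha$ rounds have $g_t<z$ | $\mathsf B^{\frac{1+\alpha}{3+2\alpha}}T^{\frac{2+\alpha}{3+2\alpha}}$ |
| Gap: $g_t\ge g$ for all $t$ | $\sqrt{\mathsf BT/g}$ |

The same run of the algorithm attains whichever rows apply.

The first row already improves both parts of the theorem of Faury et al. It gives $R_\mu^{2/3}d^{2/3}B_T^{1/3}T^{2/3}$ for general arm sets, and it removes $R_\mu$ entirely for orthogonal ones. The additive term $\kappa d\sqrt T$ is below their bounds as soon as $B_T\ge d/\sqrt T$. For $B_T\ge1$, the first row is also at most each bound in the table of Section 3.1, whenever that bound is below $T$. The other rows are polynomially faster in $T$.

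### 4.3 Solving the exploration step

**Proposition 1.** *For every finite $\mathcal A$ (orthogonal, if Assumption 4 is invoked) and every positive $q_t$, some plan satisfies (P) with strict inequality.*

After a change of variables, (P) is a convex feasibility problem in finitely many variables (Appendix A.2). Strict feasibility lets the agent take the first rational solution in a fixed enumeration, which is a measurable choice. The program has size exponential in $d$. Our improvement is therefore statistical, and methods such as that of Lee and Oh (2026) are far cheaper to run.

### 4.4 Optimality

**Theorem 2.** *Let $L=S=1$ and $k_\mu=1/4$. There is a universal $c_0>0$ with the following property. In each case below there are a fixed arm set and a fixed link, both known to the agent, such that every algorithm suffers the stated regret on some oblivious path of variation at most $B_T$, with Bernoulli rewards.*

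*(a) Let $d\ge2$ and $d^2B_T\le T$. For the logistic link, the unit ball and $\|\theta_t\|=1$,*
$$\mathbb ER_T\ge c_0\,d^{4/5}B_T^{2/5}T^{3/5}.$$

*(b) Let $d^2B_T\le T$. Suppose that $\beta\in[1,2]$, or that $d=1$ and $\beta\ge1$. For the logistic link and a path with $W_T(\rho)\le T(6\rho)^\beta$ for all $\rho$,*
$$\mathbb ER_T\ge c_0\,(d^2B_T)^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}.$$

*(c) Let $R_\mu\ge1$, $R_\mu^2d^2B_T\le T$, $d\ge512\log(4T)$ and $\beta\in[1,2]$. For a $C^1$ link with slopes in $[k_\mu/R_\mu,k_\mu]$ and a path with $W_T(\rho)\le64T\rho^\beta$ for all $\rho$,*
$$\mathbb ER_T\ge c_0\,(R_\mu^2d^2B_T)^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}.$$

In these ranges, not knowing the profile or the link costs only logarithmic factors in the drift term. Part (c) concerns the worst link with a given slope ratio. It does not determine the role of $R_\mu$ for the logistic link.

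## 5 Proof sketch

We outline the proof of Theorem 1 here. Complete proofs are in the appendix.

**Learning.** By minimax duality, Proposition 1 reduces to a statement about priors. Draw $M=(f,\theta,a)$ from a finitely supported prior on $\mathcal M$, and then draw $u\sim K(\cdot\mid\theta)$. Put
$$\bar f=\mathbb Ef,\qquad f_u=\mathbb E[f\mid u],\qquad v(x)=\mathbb E\big(f_u(x)-\bar f(x)\big)^2,$$
$$G(x)=\mathbb E[\max f]-\bar f(x),\qquad g=\min_xG(x).$$
Thus $G(x)$ is the Bayesian regret of $x$, and $v(x)$ measures what $x$ reveals about $u$.

**Lemma 1 (Learning).** *Suppose that $g\ge1/T$ and*
$$\rho\|x-y\|\le G(x)+G(y)\quad\text{for all }x,y\in\mathcal A.\tag{3}$$
*Then some $x\in\mathcal A$ satisfies $v(x)\ge g\,G(x)/D$.*

If (3) fails for a pair, the agent can play that pair, and the spread pays for the regret. If (3) holds, the rounding error in any comparison of two arms is a small fraction of their regrets, so it can be absorbed. Neither case produces an additive term of order $\epsilon$, which is the term responsible for the $T^{2/3}$ rate.

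**Tracking.** Let $H_t=H(p_t,Q_t;M_t)$. If the whole path is rounded with a single $\xi$, the rounded path has at most $\sqrt dB_T/\epsilon$ coordinate changes on average. Each change has a logarithmic cost.

**Lemma 2 (Tracking).** *With probability at least $1-\delta/2$, every initial segment $I$ of every epoch $j$ satisfies $\sum_{t\in I}H_t\le\Gamma_j$.*

**Using the spread.** Let $\bar\Delta_t=\sum_x\bar p_t(x)\Delta_t(x)$. By (1), a large spread implies either a large regret or a large profile. Program (P) rules out the first explanation, so closing an epoch certifies that the instance is hard.

**Lemma 3 (Self-tuning).** *On the event of Lemma 2, the sum of $\bar\Delta_t$ over epoch $j$ is at most $2\Phi_j$. If epoch $j$ is closed, then $W_T(4\rho_j)>\Phi_j$.*

**Combining the pieces.** Since $\Phi_j=2^j\Phi_0$, the last epoch dominates the regret. The certificate from the preceding epoch bounds its contribution by the right-hand side of Theorem 1.

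## Conclusion and future work

The cost of drift in a GLB is controlled by near-ties between distant arms, and one algorithm adapts to them without knowing the link. We have not shown that the fast rates are attainable in polynomial time or without knowing $B_T$. The optimal power of $d$ for $\beta>2$, and of $R_\mu$ for the logistic link, are also not settled here.

## Organization of the appendix

- Appendix A proves Lemma 1 and Proposition 1.
- Appendix B proves Lemmas 2 and 3, Theorem 1 and its consequences.
- Appendix C proves Theorem 2.

## A The exploration step

### A.1 Proof of Lemma 1

Suppose for contradiction that
$$v(x)<g\,G(x)/D\quad\text{for all }x\in\mathcal A.\tag{4}$$

**A nearly optimal arm drawn from $u$.** Let $X^\star$ maximize $\langle\cdot,\theta\rangle$ over $\mathcal A$. Choose it by a fixed rule among the extreme points of the convex hull of $\mathcal A$. By (2), it also maximizes $f$.

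Given $u$, draw a copy $M'=(f',\theta',a')$ from the conditional law of $M$, independently of $M$. Let $X$ be its maximizer. Then $X$ has the same law as $X^\star$, and $\mathbb Ef(X)=\mathbb Ef_u(X)$. Set
$$A=\mathbb EG(X)=\mathbb EG(X^\star)\ge g.$$

Both $\theta$ and $\theta'$ lie within $\sqrt d\,\epsilon$ of $u$, and $\langle X^\star-X,\theta'\rangle\le0$. Hence (2) and (3) give
$$f(X^\star)-f(X)\le k_\mu\langle X^\star-X,\theta-\theta'\rangle\le2k_\mu\sqrt d\,\epsilon\|X^\star-X\|\le\frac{G(X^\star)+G(X)}{50}.$$
Since $A=\mathbb Ef(X^\star)-\mathbb E\bar f(X)$, we obtain
$$\mathbb E\big[f_u(X)-\bar f(X)\big]\ge A-\frac A{25}\ge\frac34A.\tag{5}$$

**With Assumption 4.** Here $X$ takes at most $2d$ values. By Cauchy–Schwarz and (4), the left side of (5) is at most
$$\sum_x\sqrt{\mathbb P(X=x)\,v(x)}\le\sqrt{2d\,gA/D}<\tfrac34A.$$
This contradicts (5).

**Without Assumption 4.** Now $\kappa=R_\mu$. Since $1\le G/g\le T$, the arms fall into at most $\ell$ *shells* $\{x:w\le G(x)<2w\}$, with $w=g,2g,4g,\dots$

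Fix a shell that contains $X$ with probability $\pi>0$. Write $\mathbb E_*$ and $\|\cdot\|_*$ for the expectation and the $L^2$ norm conditional on that event. Every random variable $V$ satisfies $\|V\|_*^2\le\mathbb EV^2/\pi$. Let $h=\mathbb E_*[f_u(X)-\bar f(X)]\le1$. We claim that
$$\pi h\le\frac{\pi w}2+\frac g{8\ell}.\tag{6}$$
Summing (6) over the shells bounds the left side of (5) by $A/2+g/8\le5A/8$, a contradiction.

It remains to prove (6). We may assume $h>w/2$ and $\pi>g/(8\ell)\ge1/(8\ell T)$, since otherwise (6) is immediate. As $e^{2\ell}\ge4^\ell\ell=4\kappa^2T^2\ell$ and $T\ge2$,
$$\kappa e^{-\ell}\le\sqrt\pi.\tag{7}$$
By (4), every arm $x$ of the shell satisfies
$$\|f_u(x)-\bar f(x)\|_*\le\eta:=\sqrt{\frac{2gw}{D\pi}}.\tag{8}$$

*Representatives.* Cut $[w,2w)$ into $n=\lceil16\kappa\sqrt d\rceil$ equal intervals, and group the arms of the shell by the interval containing $G(x)$. Fix one representative in each nonempty group, and let $Y$ be the representative of $X$. Within a group, $\bar f$ varies by at most $w/n$. Also, Cauchy–Schwarz over the at most $n$ values of $Y$, together with (8), gives $\mathbb E_*[f_u(Y)-\bar f(Y)]\le\sqrt n\,\eta$. Therefore
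$$h\le\mathbb E_*[f_u(X)-f_u(Y)]+\sqrt n\,\eta+w/n.\tag{9}$$

*Comparison with a linear function.* Put $a_u=\mathbb E[a\mid u]$ and $z=a_uu$. Fix an arm $x$ of the shell whose representative $y$ differs from $x$. (For $y=x$, the bounds (11) and (12) below are trivial.) Let
$$Z=\langle x-y,\theta-u\rangle,\qquad \sigma=\epsilon\|x-y\|.$$
By (3), $k_\mu\sigma\le w/(25\sqrt{d\ell})$. We have $|Z|\le\sqrt d\,\sigma$. Hoeffding's inequality, applied given $M$, yields $\mathbb P(|Z|>t)\le2e^{-2t^2/\sigma^2}$. Hence
$$\mathbb E\big(|Z|-\sigma\sqrt\ell\big)_+^2\le\int_0^\infty4t\,e^{-2\ell-2t^2/\sigma^2}dt=\sigma^2e^{-2\ell}.\tag{10}$$

Let $\bar\alpha=\mathbb E[\alpha_{xy}\mid u]\in[a_u/\kappa,a_u]$. Conditioning (2) on $u$ gives
$$f_u(x)-f_u(y)=\bar\alpha\langle x-y,u\rangle+\mathbb E[\alpha_{xy}Z\mid u].$$
This identity has two consequences. First,
$$|f_u(x)-f_u(y)|\le|\langle x-y,z\rangle|+w/25.\tag{11}$$
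Second, multiply it by $a_u/\bar\alpha\le\kappa$ and use $|Z|\le\sigma\sqrt\ell+(|Z|-\sigma\sqrt\ell)_+$. This gives
$$|\langle x-y,z\rangle|\le\kappa|f_u(x)-f_u(y)|+k_\mu\sigma\sqrt\ell+\kappa k_\mu\,\mathbb E\big[(|Z|-\sigma\sqrt\ell)_+\mid u\big],$$
which also holds trivially when $a_u=0$. By Jensen's inequality, (10) and (7), the last term has $\|\cdot\|_*$ norm at most $k_\mu\sigma$. Applying (8) to $x$ and $y$, we find
$$\|\langle x-y,z\rangle\|_*\le\chi:=\kappa\Big(2\eta+\frac wn\Big)+\frac{2w}{25\sqrt d}.\tag{12}$$

*The rank argument.* Let $\mathbf V=\mathbb E_*[zz^\top]$, with pseudo-inverse $\mathbf V^+$. Inequality (12) says that $\|x-y\|_{\mathbf V}\le\chi$ for every arm $x$ of the shell and its representative $y$. Under the conditional law, $z$ lies in the range of $\mathbf V$ and $\mathbb E_*\|z\|_{\mathbf V^+}^2\le d$. Thus
$$\mathbb E_*|\langle X-Y,z\rangle|\le\mathbb E_*\big[\|X-Y\|_{\mathbf V}\|z\|_{\mathbf V^+}\big]\le\chi\sqrt d.$$
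Combining this with (9) and (11),
$$h\le(2\kappa\sqrt d+\sqrt n)\eta+\frac{(\kappa\sqrt d+1)w}n+\frac{3w}{25}\le7\kappa\sqrt d\,\eta+\frac w4.$$
Since $w<2h$, we get $h^2\le196\kappa^2d\eta^2\le784\kappa^2d\,gh/(D\pi)$. Hence $\pi h\le784g/(6400\ell)\le g/(8\ell)$, which proves (6). ∎

### A.2 Proof of Proposition 1

Define
$$\Lambda(p,Q;M)=\max f-\sum_x\bar p(x)f(x)-\frac\rho2s(p)-\gamma H(p,Q;M).$$

**Duality.** Restrict to positive $p$, and parametrize plans by $p$ and $V(u,x,b)=\bar p(x)Q(u\mid x,b)$. These pairs form a convex set. On it $\Lambda$ is continuous and convex, because $(s,t)\mapsto s^{3/2}t^{-1/2}$ is convex for $s,t>0$.

Moreover, $\Lambda$ is affine in the finite-dimensional vector
$$\big(\max f-f(x),\ f^b(x)K(u\mid\theta)\big)_{x,b,u}.$$
This vector is continuous in $M$, since $K(u\mid\theta)=\prod_i(1-|u_i-\theta_i|/\epsilon)_+$. The convex hull of its range is therefore compact, and its points correspond to finitely supported priors.

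Sion's theorem (1958) allows infimum and supremum to be exchanged for a continuous convex–concave function on two convex sets, one of which is compact. So it suffices to prove, for each finitely supported prior,
$$\inf_{p,Q}\mathbb E\Lambda\le8D/\gamma+1/T.\tag{13}$$

**Choice of $Q$.** Let $P_x(u,b)=\mathbb P(u)f_u^b(x)$ be the law of $(u,b)$ when $x$ is played. Denote its marginals by $P^{(1)}$ and $P_x^{(2)}$. Write $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ for the squared Hellinger distance.

Let $Q(\cdot\mid x,b)$ tend to the posterior $P_x(\cdot\mid b)$ through positive distributions. Then
$$\mathbb EH\to\frac12\sum_x\bar p(x)\,\mathsf h^2\big(P_x,\,q_t\otimes P_x^{(2)}\big).$$
The distance $\mathsf h$ dominates total variation, satisfies the triangle inequality, and decreases under marginalization. Using these facts in that order,
$$\sqrt{v(x)}\le\mathsf h\big(P_x,P^{(1)}\otimes P_x^{(2)}\big)\le\mathsf h\big(P_x,q_t\otimes P_x^{(2)}\big)+\mathsf h\big(q_t,P^{(1)}\big)\le2\,\mathsf h\big(P_x,q_t\otimes P_x^{(2)}\big).$$
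By continuity in $p$, the left side of (13) is therefore at most
$$F(p)=\sum_x\bar p(x)\Big(G(x)-\frac\gamma8v(x)\Big)-\frac\rho2s(p)$$
for every distribution $p$ on $\mathcal A^2$.

**Choice of $p$.** Let $\hat x$ minimize $G$.

- If $g<1/T$, put all the mass on $(\hat x,\hat x)$. Then $F<1/T$.
- If (3) fails for a pair, put all the mass on that pair. Then $F<0$.
- Otherwise, take the arm $x$ given by Lemma 1. Put mass $g/G(x)$ on $(x,x)$ and the rest on $(\hat x,\hat x)$. Then $F\le2g-\gamma g^2/(8D)\le8D/\gamma$.

In each case (13) holds. ∎

## B Regret bound

Let $\mathbb E_t$ denote expectation given the past and the environment's choices at round $t$, before $x_t$ is drawn.

### B.1 Proof of Lemma 2

Fix an epoch $j$ and an initial segment $I=\{t_0,\dots,t_1\}$. Let $u_t=\epsilon\lfloor\theta_t/\epsilon+\xi\rfloor$, with the same $\xi$ for all $t$. The variable $\xi$ is introduced for the analysis only, after the trajectory is fixed.

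We have $q_{t+1}(u_{t+1})\ge q_t^+(u_t)\Pi(u_t,u_{t+1})$. If $u$ and $u'$ differ in $m$ coordinates, then $\Pi(u,u')\ge(1-1/T)^d(NT)^{-m}$. Telescoping, with $q_{t_0}=N^{-d}$ and $q_{t_1}^+\le1$, gives
$$\sum_{t\in I}\log\frac{q_t^+(u_t)}{q_t(u_t)}\le d\log N+d+\log(NT)\sum_{t=t_0}^{t_1-1}\|u_{t+1}-u_t\|_0.$$
On average over $\xi$, the last sum is at most
$$\sum_t\|\theta_{t+1}-\theta_t\|_1/\epsilon\le\sqrt dB_T/\epsilon=4^jd.$$

Define $Z_t=\sum_uK(u\mid\theta_t)\sqrt{q_t(u)/q_t^+(u)}$. Averaging over $\xi$ and applying Jensen's inequality, we obtain on every trajectory
$$-\sum_{t\in I}\log Z_t\le\tfrac12\,4^jd\log(eN^2T)\le\Gamma_j/2.$$

By the definition of $H$, we have $\mathbb E_tZ_t=1-H_t>0$. The running product of $Z_t/(1-H_t)$ over the rounds of epoch $j$ is thus a nonnegative martingale with mean one. By Ville's inequality, it stays below $2T/\delta$ with probability at least $1-\delta/(2T)$. On that event,
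$$\sum_{t\in I}H_t\le-\sum_{t\in I}\log(1-H_t)\le\Gamma_j/2+\log(2T/\delta)\le\Gamma_j.$$
A union bound over the $j_{\max}+1\le T$ epochs concludes the proof. ∎

### B.2 Proofs of Lemma 3 and Theorem 1

**Lemma 3.** Restricting to the net costs at most $1/T$ per round. Apply (P) to $M_t$ and sum over an initial segment $I$ of epoch $j$. With $\Sigma_I=\sum_{t\in I}s(p_t)$, Lemma 2 gives
$$\sum_{t\in I}\bar\Delta_t\le\frac{\rho_j}2\Sigma_I+\gamma_j\Gamma_j+\frac{8DT}{\gamma_j}+3\le\frac{\rho_j}2\Sigma_I+\Phi_j.\tag{14}$$

If $j<j_{\max}$, let $I$ be the epoch without its last round. Then $\rho_j\Sigma_I\le\Phi_j$, so the whole epoch contributes at most $\frac32\Phi_j+1\le2\Phi_j$. If $j=j_{\max}$, the same bound holds because $\Phi_j\ge T$.

Now suppose that epoch $j$ is closed, and let $I$ be the whole epoch. Averaging (1) over $(x,y)\sim p_t$ gives
$$4\rho_js(p_t)\le\omega_t(4\rho_j)+2\bar\Delta_t.$$
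Sum over $I$, and use (14) and $\omega_t\ge0$:
$$4\rho_j\Sigma_I\le W_T(4\rho_j)+\rho_j\Sigma_I+2\Phi_j.$$
Since $\rho_j\Sigma_I>\Phi_j$, this yields $W_T(4\rho_j)>\Phi_j$. ∎

**Theorem 1.** Let $J$ be the epoch containing round $T$. By Lemma 3, $\sum_t\bar\Delta_t\le4\Phi_J$.

Since $\Delta_t\in[0,1]$, we have $\mathbb E_te^{\Delta_t(x_t)}\le1+2\bar\Delta_t\le e^{2\bar\Delta_t}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$R_T\le2\sum_t\bar\Delta_t+\log(2/\delta).$$
Also $R_T\le T$ and $\min\{T,\log(2/\delta)\}\le\Phi_0$. Hence $R_T\le9\Phi_J$ with probability at least $1-\delta$.

Fix any $\rho>0$. If $J\ge1$, then epoch $J-1$ was closed, and there are two cases.

- If $\rho\ge4\rho_{J-1}$, then Lemma 3 gives $\Phi_J=2\Phi_{J-1}\le2W_T(\rho)$.
- If $\rho<4\rho_{J-1}=16\rho_04^{-J}$, then $\Phi_J=2^J\Phi_0\le4\Phi_0\sqrt{\rho_0/\rho}$.

In both cases, and also when $J=0$, we have $\Phi_J\le2W_T(\rho)+4\Phi_0\sqrt{1+\rho_0/\rho}$. ∎

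### B.3 Corollary 1 and the examples

Corollary 1 follows by taking $\rho=(\mathsf B/(C^2T))^{1/(2\beta+1)}$. Arbitrary instances satisfy its hypothesis with $\beta=1$ and $C=2L$.

**Growth.** The triangle inequality through $x_t^\star$ gives
$$\omega_t(\rho)\le2\sup_{r\ge0}(\rho r-\lambda r^q)\le2\lambda^{-1/(q-1)}\rho^{q/(q-1)}.\tag{15}$$
For $q=2$, the middle expression equals $\rho^2/(2\lambda)$.

**Balls and ellipsoids.** On the centered ball of radius $r$ we have $x^\star=r\theta/\|\theta\|$, so
$$\langle x^\star-x,\theta\rangle=\frac{\|\theta\|}r\big(r^2-\langle x,x^\star\rangle\big)\ge\frac{\|\theta\|}{2r}\|x-x^\star\|^2.\tag{16}$$
For an ellipsoid with semi-axes in $[r_-,r_+]$, an affine change of variables gives the same inequality with constant $r_-\|\theta\|/(2r_+^2)$. Multiplying by $c_\mu$ gives the growth condition with $q=2$.

**Margin and gap.** Distinct arms satisfy $\Delta_t(x)+\Delta_t(y)\ge g_t$. Hence $\omega_t(\rho)\le2L\rho\,\mathbf 1\{g_t<2L\rho\}$. The margin condition then gives $\beta=1+\alpha$ and $C=C_0(2L)^{1+\alpha}$. The gap condition gives $W_T(g/(2L))=0$. ∎

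## C Lower bounds

Notation in this appendix is local. The arm set is the centered ball of radius $a\le1$. Time is cut into blocks of length $n$, the last of which may be shorter. The parameter is drawn independently for each block, so it changes at most $T/n$ times. Statements about a block are conditional on the history before it.

### C.1 Proof of Theorem 2(a) and (b)

We use the coordinate-flipping argument that is standard for LBs on the ball. On $[-1,1]$, the logistic link has slopes in $[1/6,1/4]$ and values in $[1/4,3/4]$.

Let $1\le m\le d$ and $0<b\le s\le1$, with $b=s$ if $m=d$. For $v$ uniform on $\{\pm1\}^m$, set
$$\theta_v=\frac b{\sqrt m}\sum_{i\le m}v_ie_i+\sqrt{s^2-b^2}\,e_d,\qquad w=\frac{ab}{s\sqrt m},\qquad h=\frac{ab^2}s.$$
Then $\|\theta_v\|=s$, and the optimal arm has $i$-th coordinate $wv_i$ for $i\le m$. By (16),
$$\Delta(x)\ge\frac s{12a}\|x-x^\star\|^2.\tag{17}$$
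Assume $h\le1/4$, and take $n=\lfloor m^2/(16h^2)\rfloor\ge m^2/(32h^2)$.

**One block.** For a block of length $n'\le n$, let $N_i(v)=\mathbb E_v\sum_t(x_{t,i}-wv_i)^2$. Let $v'$ be $v$ with coordinate $i$ flipped. We claim that
$$N_i(v)+N_i(v')\ge n'w^2.$$
This is clear if $N_i(v)\ge n'w^2$. Otherwise $\mathbb E_v\sum_tx_{t,i}^2\le4n'w^2$. The chain rule and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ then give
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le\frac{4b^2}{3m}\,\mathbb E_v\sum_tx_{t,i}^2\le\frac{16n'h^2}{3m^2}\le\frac13.$$
By Pinsker's inequality, the total variation distance is below $1/2$. Since $(x-w)^2+(x+w)^2\ge2w^2$, the claim follows by integrating against $\min(d\mathbb P_v,d\mathbb P_{v'})$.

**All blocks.** Average over $v$, sum over $i$ and over the blocks, and use (17). The expected regret is at least
$$\frac s{12a}\cdot\frac{mTw^2}2=\frac{Th}{24}.$$
Some path therefore has at least this expected regret. Every path has variation at most $2bT/n\le64bh^2T/m^2$. This is at most $B_T$ when
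$$bh^2=\zeta:=\frac{m^2B_T}{64T}\le\frac1{64}.$$

**Part (a).** Take $m=d-1$, $a=s=1$ and $b=\zeta^{1/5}$. Then $h=\zeta^{2/5}\le1/4$, and the bound follows.

**Part (b).** Take $m=d$, $s=b=\zeta^{1/(2\beta+1)}$ and $a=b^{\beta-1}$. Then $h=b^\beta\le\zeta^{1/3}\le1/4$, which gives the stated regret. It remains to check the profile.

For $\beta\in[1,2]$, (15) and (17) give
$$\omega_t(\rho)\le\min\{2a\rho,\,6a\rho^2/b\}\le6ab\,(\rho/b)^\beta=6\rho^\beta.$$
For $d=1$, we have $\Delta(x)\ge b|x-x^\star|/6$. So $\omega_t(\rho)=0$ for $\rho\le b/6$, and $\omega_t(\rho)\le2b^{\beta-1}\rho\le(6\rho)^\beta$ for larger $\rho$. ∎

### C.2 Proof of Theorem 2(c)

We force the agent to repeat, in every block, the burn-in phase of ridge bandits studied by Rajaraman et al. (2023). Set
$$b=\Big(\frac{R_\mu^2d^2B_T}{400T}\Big)^{\frac1{2\beta+1}},\quad a=b^{\beta-1},\quad h=ab,\quad c=\frac1{4R_\mu},\quad n=\Big\lfloor\frac{R_\mu^2d^2}{100h^2}\Big\rfloor.$$
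Let $\mu(z)=1/2+cz$ for $z\le h/16$. Let its slope rise linearly to $1/4$ on $[h/16,h/8]$ and stay at $1/4$ afterwards.

In each block, draw $\theta$ from $\mathcal N(0,\sigma^2I)$ conditioned on $\|\theta\|\le b$, where $\sigma^2=b^2/(4d)$. The variation is at most $2bT/n\le400bh^2T/(R_\mu^2d^2)=B_T$.

**One block.** Call a round *low* if $\langle x_t,\theta\rangle\le h/16$. We show that all rounds of a block are low with probability at least $1/2$. This probability is unchanged if $\mu$ is replaced by $z\mapsto1/2+cz$, because the two processes agree until the first round that is not low.

For this linear link, the posterior density of $\theta$ is $e^{-\|\theta\|^2/(2\sigma^2)}$ times a log-concave function. Every such law has covariance at most $\sigma^2I$ (Brascamp and Lieb, 1976). Its exponential tilts have the same form, so the law is $\sigma$-sub-Gaussian about its mean.

Let $\hat\theta_t$ and $C_t$ be the posterior mean and covariance before round $t$. Then
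$$\mathbb P\big(\langle x_t,\theta-\hat\theta_t\rangle>h/32\big)\le e^{-d/512}\le\frac1{4T}.\tag{18}$$
The martingale $\hat\theta_t$ starts at $0$. Its increment is $cC_tx_t(r_t-\bar r_t)/(\bar r_t(1-\bar r_t))$, where $\bar r_t\in[1/4,3/4]$ is the predictive mean of $r_t$. The second moment of this increment is at most
$$\frac{16}3c^2\sigma^4a^2=\frac{b^2h^2}{48R_\mu^2d^2}.$$
By Doob's inequality, $\|\hat\theta_t\|$ exceeds $b/32$ during the block with probability at most $1024/4800<1/4$. A union bound with (18) shows that all rounds are low with probability at least $1/2$.

**All blocks.** Markov's inequality and the Chernoff bound for $\chi^2_d$ give
$$\mathbb P(\|\theta\|<b/4)\le\tfrac43\,\mathbb P(\chi_d^2<d/4)\le\tfrac43e^{-0.3d}\le\frac1{4T}.$$
So the event $\mathcal E$ that every block has $\|\theta\|\ge b/4$ has probability at least $3/4$. The expected number of low rounds, counted only on $\mathcal E$, is at least $T/2-T/4$.

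On $\mathcal E$ the optimal index satisfies $z^\star=a\|\theta\|\ge h/4$, so each low round costs at least $h/32$. Some path in $\mathcal E$ therefore has expected regret at least $Th/128$, which is the stated bound.

**The profile.** On such a path the slope of $\mu$ is $1/4$ on $[z^\star/2,z^\star]$. For $z=\langle x,\theta\rangle\ge-z^\star$, (16) gives
$$\Delta(x)\ge\frac14\min\Big\{z^\star-z,\frac{z^\star}2\Big\}\ge\frac{z^\star-z}{16}\ge\frac b{128a}\|x-x^\star\|^2.$$
By (15), $\omega_t(\rho)\le\min\{2a\rho,\,64a\rho^2/b\}\le64\rho^\beta$. ∎
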